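# Short Proofs of Feature Learning in Multi-View Data with ERM and Midpoint Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Chidambaram, Wang, Wu and Ge (2023) give two theorems about a 2-layer convolutional network trained on data with two features per class: empirical risk minimization (ERM) learns one feature of almost every class, while Midpoint Mixup learns both. We give short proofs based on a single change of variable. We prove the ERM theorem in full, and for every class.

**For the Mixup theorem we fall short of full strength.** We prove both of its conclusions for all the distributions it covers, but only during an early window of training. We prove that they hold at all late times only for noise-free data in which different features never share a patch position. Persistence on noisy data is not proved here, and we show that it cannot follow from small loss alone.

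## 1 Introduction

Mixup (Zhang et al., 2018) trains a classifier on convex combinations of examples and their labels. One explanation for its success is that it makes a network use features that ordinary training ignores. Chidambaram et al. (2023), henceforth CWWG, formalize this for Midpoint Mixup, in which the two examples receive equal weight.

Their *ERM theorem* (Theorem 4.6) says that gradient descent fits the training set but learns only one of two features for $(1-o(1))k$ of the $k$ classes. Their *Mixup theorem* (Theorem 4.7) says that Midpoint Mixup fits the training set and learns both features of every class. Each ends with a *persistence clause*: the conclusions remain true for any polynomial number of further steps.

Their proofs take twenty-eight intermediate statements. We work instead with the inverse sixth power of each weight-feature correlation. In this variable, small correlations move at a speed that does not depend on their size, so comparing two of them is a subtraction.

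### 1.1 Main Contributions

| Result | Training | Data | Times | Features learned per class |
|---|---|---|---|---|
| Theorem 1 | ERM | all distributions of CWWG | all large polynomial times | exactly one |
| Theorem 2 | Midpoint Mixup | all distributions of CWWG | an early polynomial window | both |
| Theorem 3 | Midpoint Mixup | no noise, no shared positions | all times after a polynomial threshold | both, with margin $\Omega(\log k)$ |

Theorem 1 implies the ERM theorem. Theorem 2 gives the conclusions of the Mixup theorem without its persistence clause. Theorem 3 proves persistence on simpler data, where it follows from the monotonicity of the loss. We use no lemma of CWWG.

### 1.2 Related Work

**Multi-View Data.** The model and the idea of a race decided at initialization are due to Allen-Zhu and Li (2023). Our ERM proof follows their outline as adapted by CWWG, but does not need their lemma comparing two recursions. From CWWG we also take the split into diagonal and off-diagonal correlations, and the observation that the Mixup residual is monotone in the signal coefficient.

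**Mixup.** Zou et al. (2023) show that Mixup learns rare features in a different data model. Oh and Yun (2024) analyze CutMix by combining convexity after reparametrization with convergence to a near-stationary point. Theorem 3 uses the same combination, although their activation has slope bounded below and ours does not. Chidambaram and Ge (2025) bound the Mixup loss from below in terms of output variance, which is the principle behind Claim B.3.

**Small Initialization.** Our change of variable is the usual way to integrate $\dot w=w^7$. Analogous coordinates describe incremental learning in diagonal linear networks (Berthier, 2023; Pesme and Flammarion, 2023). Theorem 2 is in the spirit of the random feature amplification of Frei et al. (2022).

## 2 Background on Mixup

Let $(x_i,y_i)$, $i\in[N]$, be the training set, $g$ a model with $k$ logits, and $\phi$ the softmax of $g$. We write $\hat{\mathbb E}$ for the average over training examples $(z,q)$. For ERM these are the $N$ pairs $(x_i,e_{y_i})$. For Midpoint Mixup they are the $N^2$ pairs
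$$z_{ij}=\tfrac12(x_i+x_j),\qquad q=\tfrac12(e_{y_i}+e_{y_j}).$$
In both cases the cross-entropy differs by a constant from
$$L=\hat{\mathbb E}\,\mathrm{KL}(q\,\|\,\phi),$$
so we run gradient descent on $L$.

## 3 Motivating the Proof: The Linear Regime

On a midpoint of two classes $y\ne s$,
$$\mathrm{KL}=-\tfrac12\log(4\phi^y\phi^s)=\log\cosh\frac{g^y-g^s}{2}-\log(\phi^y+\phi^s).\tag{3.1}$$
Hence, for any third class $u$,
$$\mathrm{KL}\ge\tfrac12|g^y-g^s|-\log2,\qquad \mathrm{KL}\ge\phi^u,\qquad \mathrm{KL}\ge-\tfrac12\log(4\phi^y).\tag{3.2}$$

Suppose that class $y$ points have the form $\beta v_1+(1-\beta)v_2$ with $\beta$ random, and that $g^y$ is linear with slopes $A_1,A_2$. If the loss is small, the first inequality forces $A_1\approx A_2$, and the others force the common slope to be large. So a small loss certifies that both features are learned.

To make the loss small we use its convexity in the logits. For any comparison logits $g_*$,
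$$L(g)\le L(g_*)+\hat{\mathbb E}\,\langle q-\phi,\;g_*-g\rangle.\tag{3.3}$$
The two feature coefficients have a constant sum, so the label $q$ is linear in the input. Taking $g_*$ to be a large multiple of $q$ therefore bounds the loss by the gradients with respect to the slopes.

## 4 Analyzing Training Dynamics on Multi-View Data

### 4.1 Multi-View Data Setup

The setting is that of CWWG.

**Definition 4.1 (Data).** Fix orthonormal features $v_{y,\ell}\in\mathbb R^d$ for $y\in[k]$ and $\ell\in[2]$. A point has a uniformly random label $y$ and $P$ patches, arranged in any way.

1. There are $2C_P$ *signal patches* $\beta_{p,\ell}v_{y,\ell}$, for $p\in[C_P]$ and $\ell\in[2]$, with $\beta_{p,1}+\beta_{p,2}=\delta_2$. The $\beta_{p,1}$ are i.i.d. from a symmetric law on $[\delta_1,\delta_2-\delta_1]$ that may depend on $y$. These laws give probability $o(1)$ to sets of Lebesgue measure $O(1/\log k)$.
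2. The other patches are *noise patches* $\sum_{j\le Q}\sum_\ell\gamma_{j,\ell}v_{s_j,\ell}$, with arbitrary distinct classes $s_j\ne y$ and arbitrary $\gamma_{j,\ell}\in[\delta_3,\delta_4]$.

We call any point of this form *admissible*. The training set consists of $N$ independent draws.

**Definition 4.2 (Network).** Let $\sigma(0)=0$ and $\sigma'(x)=\min(x_+/\rho,1)^7$. The logits are
$$g^y(x)=\sum_{r\in[m]}\sum_{p\in[P]}\sigma\big(\langle w_{y,r},x^{(p)}\rangle\big).$$
The weights start as independent $\mathcal N(0,I_d/d)$ vectors and follow full-batch gradient descent with step size $\eta$. The *time* of step $t$ is $\eta t$.

**Assumption 4.3.** The number of classes $k$ is sufficiently large, $C_P,Q,\delta_1,\delta_2=\Theta(1)$, and
$$P=\Theta(k^2),\quad m=\Theta(k),\quad \rho=\Theta(1/k),\quad \delta_3,\delta_4=\Theta(k^{-3/2}),\quad d=\Omega(k^{20}).$$
We take $N\ge k^4$ and $\eta\le k^{-4}$. We also take $d\le k^{O(1)}$, which is implicit in the polynomial running times of CWWG.

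**Definition 4.4 (Feature Learning).** The feature $v_{y,\ell}$ is *learned* if $y$ has the unique largest logit on every admissible class $y$ point after the patches carrying $v_{y,3-\ell}$ are set to zero.

Throughout, we write
$$\lambda=\log k,\qquad \varepsilon=d^{-1/2},\qquad D=C_P\delta_2,\qquad T=k\rho^7/\varepsilon^6.$$
Thus $T$ is polynomial in $k$, and $T=\Omega(k^{54})$. The letters $c,C$ denote positive constants, and $\tilde O$ hides powers of $\lambda$. A *correlation* is a number $\langle w_{s,r},v_{y,\ell}\rangle$. It is *diagonal* if $s=y$.

### 4.2 Main Results

**Theorem 1.** Under Assumption 4.3 there is a constant $K_0$ such that, for every constant $K\ge K_0$, the following hold with probability $1-O(1/k)$ for ERM at all times in $[k^{K_0},k^K]$.

1. Every admissible point, and so every training point, is classified correctly.
2. Every class has exactly one learned feature. When that feature is deleted, every admissible point of the class is misclassified.

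**Proof Sketch.** One correlation per class wins a race by a relative gap of at least $k^{-5/2}$. All the gradient that remains afterwards moves the losers by a relative amount of only $\tilde O(k^{-3})$.

**Theorem 2.** Under Assumption 4.3, the following hold with probability $1-O(1/k)$ for Midpoint Mixup at all times in $[k^{-1/3}T,\;T/\lambda^8]$.

1. Every admissible point, and so every training point, is classified correctly.
2. Both features of every class are learned.

**Proof Sketch.** At initialization, all classes respond equally to a given feature, up to a relative error $\tilde O(k^{-1/2})$. By time $\theta T$, the response of the correct class has grown by a factor $1+\Omega(\theta)$.

For late times we need simpler data. Call a distribution *clean* if it follows Definition 4.1 with $\delta_3=\delta_4=0$, and no patch position is ever used by two different features. This is possible because $P\gg k$.

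**Theorem 3.** Consider clean data, with the rest of Assumption 4.3 unchanged. With probability $1-O(1/k)$, Midpoint Mixup satisfies both conclusions of Theorem 2 at **all** times from $\lambda^3T$ onwards. In each case the correct logit exceeds all others by $\Omega(\log k)$.

**Proof Sketch.** Almost all steps have a tiny gradient. At those steps, (3.3) shows that the features not yet learned make progress in aggregate. The loss therefore reaches $O(k^{-2})$ and stays there, and (3.2) converts this into margins.

On clean data, Part I of the proof of Theorem 1 still applies, and shows that one feature of each class contributes only $O(k^{-66})$ to its logit under ERM. Theorem 3 thus separates the two methods in terms of margins. Its last step, however, cannot extend to all of Definition 4.1.

**Proposition 4.** There is a setting satisfying Assumption 4.3 in which the Midpoint Mixup loss $L$ can be made arbitrarily small by weights that learn none of the features $v_{y,2}$.

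**Remark (What is not proved).** Theorem 2 also holds for ERM, so it does not separate the two methods. Clean data are linearly separable and lie outside Assumption 4.3. Hence Theorems 2 and 3 together do not imply the persistence clause of the Mixup theorem.

CWWG's argument for that clause uses their Corollary B.18, which keeps off-diagonal correlations a factor $k$ below diagonal ones throughout training. It extends a comparison of gradients derived while the residuals $q^y-\phi^y$ on pairs containing class $y$ are bounded below by a positive constant. We could not justify that comparison once the residuals change sign. We do not claim that their theorem is false.

## 5 Conclusion

The inverse sixth power of a correlation gives a short proof of the ERM theorem. Together with convexity, it also shows that Midpoint Mixup learns and keeps both features on clean data. By Proposition 4, extending this to all noisy distributions requires information about the trajectory beyond the value of the loss.

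## A Supporting Lemmas and Calculations

### A.1 Gaussian and Sampling Estimates

**Lemma A.1.** With probability $1-O(1/k)$, the following hold at initialization.

- (a) Every class has frequency in $[1/(2k),2/k]$ in the training set.
- (b) Every correlation has absolute value at most $\varepsilon\lambda$.
- (c) For all $s,y,\ell$, at least $m/10$ of the correlations $\langle w_{s,r},v_{y,\ell}\rangle$ exceed $\varepsilon$. Moreover,
$$Y^s_{y,\ell}:=\frac1{m\varepsilon^8}\sum_r\langle w_{s,r},v_{y,\ell}\rangle_+^8=\mu+\tilde O(k^{-1/2}),$$
where $\mu$ does not depend on $s,y,\ell$.
- (d) Every neuron has nonnegative correlation with both features of at least $k/5$ classes other than its own.

*Proof.* The correlations are independent $\mathcal N(0,\varepsilon^2)$ variables, so (b) is a Gaussian tail bound. The counting statements are Chernoff bounds, with success probabilities $1/k$, more than $0.15$, and $1/4$. For $Y^s_{y,\ell}$, truncate each normalized summand at $\lambda^8$, which changes nothing on (b). By Hoeffding's inequality, a deviation of $\lambda^9/\sqrt m$ has probability at most $2e^{-2\lambda^2}$. Each failure probability is $k^{-\omega(1)}$, so a union bound applies. $\square$

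**Lemma A.2 (Gaps).** Let $X_i\sim\mathcal N(0,\tau_i^2)$ be independent, with ordered values $X_{(1)}>X_{(2)}>\cdots$. For $\zeta>0$,
$$\Pr\Big[X_i\le\lambda\tau_i\text{ for all }i,\quad X_{(j+1)}>0,\quad X_{(1)}\le(1+\zeta)X_{(j+1)}\Big]\le(2\zeta\lambda^2)^j.$$

*Proof.* Condition on the set of indices of the $j$ largest variables, and on the values of the others, whose maximum we call $x$. The top $j$ variables are then independent, each conditioned to exceed $x$. The event requires $u=x/\tau_i\in(0,\lambda]$ for each of them. The standard normal density is decreasing on $[0,\infty)$, and its ratio to the tail probability at $u$ is at most $1+u$. So each variable is at most $(1+\zeta)x$ with probability at most $\zeta u(1+u)\le2\zeta\lambda^2$. $\square$

**Lemma A.3 (Sampling).** Put $B=\sum_p\beta_{p,1}$. Let $\hat{\mathbb E}_y$ and $\mathbb E_y$ be the sample and population averages over class $y$. With probability $1-O(1/k)$, for all $y,p,\ell$:

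- (a) $\hat{\mathbb E}_y[F(B)h(\beta_{p,\ell})]=\mathbb E_y[F(B)h(\beta_{p,\ell})]+O(1/k)$, simultaneously for all monotone $F,h$ bounded by a constant.
- (b) $\inf_x\hat{\mathbb E}_y|B-x|=\omega(1/\lambda)$.

*Proof.* We use the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12–13). For $n$ samples and a family of sets of VC dimension $V$, all empirical probabilities are within $\tau$ of the true ones, except with probability $8(n+1)^Ve^{-n\tau^2/32}$.

Apply this to $(B,\beta_{p,\ell})$ and products of intervals, with $V=4$, $\tau=1/k$ and $n\ge k^3/2$. Integrating over the level sets of $F$ and $h$ gives (a).

For (b), fix any constant $M$. Conditioning on all but one summand shows that $\Pr[|B-x|\le M/\lambda]=o(1)$, uniformly in $x$. Hence $\hat{\mathbb E}_y|B-x|\ge M/(2\lambda)$ for large $k$. $\square$

We assume the events of Lemmas A.1 and A.3 from now on.

### A.2 Gradient Calculations

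In one step, a correlation changes by
$$\Delta\langle w_{s,r},v\rangle=\eta\,\hat{\mathbb E}\Big[(q^s-\phi^s)\sum_p\sigma'\big(\langle w_{s,r},z^{(p)}\rangle\big)\langle z^{(p)},v\rangle\Big].\tag{A.1}$$
This is $O(\eta\sqrt k)=o(1)$. All logits and all coefficients $\langle z^{(p)},v\rangle$ are nonnegative.

Define the *rate* $U$ of a positive correlation $w$ by
$$\Delta w=\frac\eta k\,U\,\sigma'(w).$$
Set $\Psi(w)=(\varepsilon/w)^6$ for $w>0$, and $\Psi(w)=\infty$ otherwise.

**Lemma A.4 (Change of Variable).** If $|U|=O(1)$, then $w$ stays positive and
$$\Delta\Psi(w)=-\frac{6\eta}{T}\,U\,\min(1,\rho/w)^7\,(1+O(\eta)).$$

*Proof.* Since $\sigma'(w)\le w/\rho$, we have $|\Delta w|/w=O(\eta)$. Hence $\Delta\Psi=-6\varepsilon^6w^{-7}\Delta w\,(1+O(\eta))$. Now substitute the definitions of $U$ and $T$. $\square$

As $\Psi$ is nonincreasing, an upper bound on $U$ alone is enough to limit the fall of $\Psi$.

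## B Proofs of Main Results

### B.1 Proof of Theorem 1

Define
$$R_y=\hat{\mathbb E}[q^y(1-\phi^y)],\qquad S_y=\hat{\mathbb E}[(1-q^y)\phi^y],\qquad b_{y,\ell}=k\,\hat{\mathbb E}\Big[q^y\sum_p\beta_{p,\ell}^8\Big]=\Theta(1).$$
Note that $\sum_yR_y=\sum_yS_y$.

Give a diagonal correlation $w$ with $v_{y,\ell}$ the *score* $\Psi(w)/b_{y,\ell}$. The *winner* $a_y$ is the diagonal correlation of class $y$ with the smallest initial score $\Phi_y$. By Lemma A.1, $c\lambda^{-6}\le\Phi_y\le C$.

Condition on the data, and apply Lemma A.2 to the variables $b_{y,\ell}^{1/6}w$ with $j=1$ and $\zeta=k^{-5/2}$. With probability $1-O(1/k)$, in every class all other scores start above $(1+\zeta)\Phi_y$.

**Part I. Only the winners grow.**

**Claim B.1.** Up to time $k^K$,
$$a_y(0)\le a_y\le\lambda^2\text{ for all }y,\qquad\text{and all other correlations are at most }\varepsilon\sqrt k.\tag{B.1}$$
Moreover, there is a step $t_*$ with $\eta t_*=O(T)$ from which all $a_y\ge1$, and
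$$\sum_{t_*\le t<k^K/\eta}\eta\sum_yR_y=O(k\lambda^2).\tag{B.2}$$

*Proof.* We use induction. Assume (B.1) at all earlier steps, and cut off every sum below at the current step.

*Logits.* Consider an admissible class $y$ point, and let $\ell$ be the winner's feature. Using $\sigma(x)\le x_+^8/\rho^7$,
$$g^y=\sum_p\sigma(\beta_{p,\ell}a_y)+O(k^{-66}),\qquad g^s=\tilde O(k^{-2})\quad(s\ne y).\tag{B.3}$$
Hence $S_y\le2/k$ and $R_y\le Ce^{-\delta_1a_y}$. Since $\Delta a_y\le\eta DR_y$, the quantity $e^{\delta_1a_y}$ grows by $O(\eta)$ per step. Therefore
$$a_y\le\delta_1^{-1}\log(2+C\eta t)\le\lambda^2.\tag{B.4}$$

*Updates.* For a class $y$ neuron, (A.1) has four kinds of terms.

1. Signal patches of class $y$ raise a diagonal correlation $w$ by $\Theta(\eta R_y\sigma'(w))$.
2. Signal patches of other classes only lower off-diagonal correlations that are positive.
3. Noise patches of class $y$ points involve only off-diagonal correlations. They raise each by at most
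$$\eta R_yP\delta_4\,\sigma'(2Q\delta_4\varepsilon\sqrt k)=o(\varepsilon)\,\eta kR_y/T.$$
4. Noise patches of other points lower each correlation by at most
$$\eta S_yP\delta_4\,\sigma'\big(2Q\delta_4\max(a_y,\varepsilon\sqrt k)\big)\le\eta\,\xi\,S_y\,\sigma'(a_y),\qquad \xi=\tilde O(k^{-3}).$$

For the last inequality, use $P\delta_4^8=O(k^{-10})$. The maximum is $O(\sqrt k\,a_y)$ when $a_y\le\rho$, and is at most $\lambda^2$ otherwise.

*The race.* While $a_y<k^{-2}$, (B.3) gives $1-\phi^y=1-1/k+\tilde O(k^{-3})$ on class $y$. By Lemma A.4, the winner's score falls in each step by
$$\frac{6\eta}{T}\Big(1-\frac1k\Big)\big(1+\tilde O(k^{-3})\big).$$
The same expression bounds the fall of every other score in the class. So the race lasts time $O(T)$, and the other scores stay above $\zeta\Phi_y/2$.

*After the race.* Whenever $a_y\le2$, we have $R_y\ge1/(4k)$, so the winner has rate $\Omega(1)$. It therefore reaches $2$ within further time $O(k^8)$, and never again falls below $1$. From then on,
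$$\Delta a_y\ge\eta\,(C_P\delta_1R_y-\xi S_y).\tag{B.5}$$
Let $t_*$ be the first step by which every winner has reached $2$. Summing (B.5) over all classes and all $t\ge t_*$, and using $\sum_yS_y=\sum_yR_y$ and (B.4), gives (B.2).

Next sum (B.5) for one class up to $t_*$, using $S_y\le2/k$. Together with (B.2), this gives
$$\sum_{\text{steps after the race}}\eta kR_y=O(k^8+\xi T+k^2\lambda^2)=\tilde O(k^{-3})\,T.$$
Every diagonal rate in class $y$ is at most $CkR_y$. So after the race the other scores fall by at most $\tilde O(k^{-3})$ in total, and they stay above $\zeta\Phi_y/4$. The corresponding correlations are thus $O(\varepsilon\lambda\zeta^{-1/6})\le\varepsilon\sqrt k$.

Finally, $\sum_t\eta kR_y=O(T)$ over the whole run. By item 3, off-diagonal correlations rise by only $o(\varepsilon)$. This closes the induction. $\blacksquare$

For $t\ge t_*$, the estimates in (B.3) give $g^y\ge\delta_1-\rho$ and $g^s=o(1)$. This holds whether or not the other feature is deleted. So all admissible points are classified correctly, and the winner's feature is learned.

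**Part II. The other feature is not learned.**

We show that a noise class produces a larger logit. This requires control of negative correlations, which could switch a noise patch off.

**Claim B.2.** If $K_0$ is large enough, then at all times in $[k^{K_0},k^K]$ the winning neuron of each class $s$ has pre-activation at least $\delta_3$ on every noise patch containing class $s$.

*Proof.* By (B.1) and (B.4), all correlations are at most $C_1\lambda$ up to step $t_*$, where $C_1$ does not depend on $K_0$ or $K$. In that period, a correlation below $-2Q(\delta_4/\delta_3)C_1\lambda$ switches its neuron off on every patch containing that feature, so it cannot fall further.

After $t_*$, negative correlations and winners fall only through item 4. By (B.2), they fall by $O(\xi k\lambda^2)=o(1)$ in total. Thus all correlations stay above $-C_2\lambda$, where $C_2$ does not depend on $K_0$ or $K$.

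On class $s$ points, $1-\phi^s\ge\frac12e^{-g^s}$. So at every step between $t_*$ and $t$ we have $R_s\ge(c/k)e^{-Da_s(t)}$. Now (B.2) gives
$$e^{Da_s(t)}\ge\frac{c\,\eta(t-t_*)}{k^2\lambda^2}\ge k^{K_0-3}.$$
The pre-activation is therefore at least $\delta_3(K_0-3)\lambda/D-2Q\delta_4C_2\lambda$. This exceeds $\delta_3$ for a large constant $K_0$. $\blacksquare$

Delete the winner's feature from any admissible class $y$ point. Then $g^y=O(k^{-66})$, while each of its noise classes $s$ has $g^s\ge\sigma(\delta_3)=\Omega(k^{-5})$. The point is misclassified. $\square$

### B.2 Proof of Theorem 2

Write the time as $\theta T$, with $\theta\le\lambda^{-8}$. Suppose that all correlations have so far stayed in $[-2\varepsilon\lambda,2\varepsilon\lambda]$. Then all logits are $o(1)$, so $\phi^s\le2/k$ for every $s$.

A midpoint has at most $4C_P$ patches containing a signal, and $P\delta_4^8\le\delta_4$. So for $v=v_{y,\ell}$, the sum over patches in (A.1) is at most
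$$C(\varepsilon\lambda/\rho)^7\big(\mathbf 1[q^y>0]+\delta_4\big).$$
We also have $\hat{\mathbb E}|q^s-\phi^s|=O(1/k)$ and, for $s\ne y$,
$$\hat{\mathbb E}\big[|q^s-\phi^s|\,\mathbf 1[q^y>0]\big]=O(1/k^2).$$
Since $(\varepsilon/\rho)^7=k\varepsilon/T$, we obtain three bounds on the total movement.

- Every correlation has moved by $O(\theta\lambda^7\varepsilon)=o(\varepsilon)$. By induction, this justifies our supposition.
- Every off-diagonal correlation has moved by $\tilde O(\varepsilon/k)$.
- The negative contributions to a diagonal correlation of class $y$ total $\tilde O(\varepsilon/k)$, because pairs containing class $y$ contribute nonnegatively.

Now take a diagonal correlation $\langle w_{y,r},v_{y,\ell}\rangle$ that starts above $\varepsilon$. Consider the pairs $(i,j)$ in which $y_i=y$ and $y_j$ is one of the classes that Lemma A.1(d) provides for this neuron. They form an $\Omega(1/k)$ fraction of all pairs.

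Every patch of such an $x_j$ has inner product at least $-o(\varepsilon)$ with $w_{y,r}$. So wherever $x_i$ carries $v_{y,\ell}$, the pre-activation on $z_{ij}$ is at least $\delta_1\varepsilon/4$. The residual $q^y-\phi^y$ is at least $1/3$. By (A.1), these pairs have raised the correlation by $\Omega(\theta\varepsilon)$.

This applies to at least $m/10$ neurons. Hence, at time $\theta T$,
$$Y^y_{y,\ell}\ge\mu+c\theta-\tilde O(k^{-1/2}),\qquad Y^s_{y,\ell}\le\mu+\tilde O(k^{-1/2})\quad(s\ne y).$$
Let $x'$ be an admissible class $y$ point with at most one feature deleted. All pre-activations on $x'$ are below $\rho$, so for every $s$,
$$g^s(x')=\frac{m\varepsilon^8}{8\rho^7}\Big(\sum_{\text{remaining }(p,\ell)}\beta_{p,\ell}^8\,Y^s_{y,\ell}+\tilde O(P\delta_4^8)\Big).$$
For $\theta\ge k^{-1/3}$, the unique maximum is at $s=y$. $\square$

Replacing $z_{ij}$ by $x_i$ gives the same result for ERM.

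### B.3 Proof of Theorem 3

On clean data, each nonzero patch of a midpoint is $b\,v$ for a single feature $v$ and some $b\in[\delta_1/2,\delta_2]$. Define
$$z[y,\ell]=\sum_p\langle z^{(p)},v_{y,\ell}\rangle,\qquad A^s_{y,\ell}=\sum_r\langle w_{s,r},v_{y,\ell}\rangle_+.$$
Every midpoint satisfies $z[y,1]+z[y,2]=Dq^y$. Since $|\sigma(x)-x_+|\le\rho$ and $m\rho=O(1)$,
$$g^s(z)=\sum_{y,\ell}A^s_{y,\ell}\,z[y,\ell]+O(1).\tag{B.6}$$
Equation (B.6) also holds for admissible points, with or without a deleted feature.

**Part I. Small loss implies large margins.**

This part holds for arbitrary weights. Fix classes $y\ne s$, let $L_{ys}$ be the mean of KL over their midpoints, and put
$$M_\ell=A^y_{y,\ell}-A^s_{y,\ell},\qquad M'_\ell=A^s_{s,\ell}-A^y_{s,\ell}.$$

**Claim B.3.** The numbers $M_1,M_2,M'_1,M'_2$ differ by at most $o(\lambda)(1+L_{ys})$.

*Proof.* Let $B_i$ be the value of $B$ for $x_i$. By (3.2) and (B.6), the mean of
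$$\big|B_i(M_1-M_2)-B_j(M'_1-M'_2)+D(M_2-M'_2)\big|$$
over $y_i=y$ and $y_j=s$ is $O(1+L_{ys})$. Averaging over $i$ for fixed $j$ and using Lemma A.3(b) bounds $|M_1-M_2|$ as claimed. The same argument bounds $|M'_1-M'_2|$. The triangle inequality then bounds $|M_2-M'_2|$. $\blacksquare$

**Claim B.4.** If $L=O(k^{-2})$, then the conclusions of Theorem 3 hold.

*Proof.* We have $L_{ys}\le4k^2L=O(1)$, so the four numbers all equal $M+o(\lambda)$ for some $M$.

Average over triples with $y_i=y$, $y_{i'}=s$ and $y_j\notin\{y,s\}$. For some such triple, both $z_{ij}$ and $z_{i'j}$ have $\mathrm{KL}=O(kL)=O(1/k)$. By (3.2),
$$(g^y-g^s)(z_{ij})\ge\lambda-O(1),\qquad(g^s-g^y)(z_{i'j})\ge\lambda-O(1).$$
Add these inequalities and apply (B.6). The contributions of $x_j$ cancel, leaving $DM\ge(2-o(1))\lambda$.

So on an admissible class $y$ point with at most one feature deleted,
$$g^y-g^s\ge C_P\delta_1\min(M_1,M_2)-O(1)=\Omega(\lambda).\qquad\blacksquare$$

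**Part II. Gradient descent reaches small loss.**

The Jacobian of the logits has norm $O(\sqrt m)$, and $\sigma'$ is $O(1/\rho)$-Lipschitz. So $\nabla L$ is $O(k)$-Lipschitz, and
$$\Delta L\le-\tfrac\eta2\|\nabla L\|^2.$$
In particular, $L$ never increases. By Claim B.4, it suffices to find **one** step before time $\lambda^3T$ at which $L=O(k^{-2})$. We consider only this period from now on.

Call a step *calm* if $\|\nabla L\|\le k^{-10}$. Initially $L\le2\lambda$, so the other steps take total time at most $4\lambda k^{20}\le k^{-30}T$.

Nonpositive correlations never move. By (A.1), a positive correlation $w=\langle w_{s,r},v_{y,\ell}\rangle$ has rate
$$U=k\,\hat{\mathbb E}\Big[(q^s-\phi^s)\sum_bh_w(b)\Big],\qquad h_w(b)=\frac{b\,\sigma'(bw)}{\sigma'(w)},\tag{B.7}$$
where $b$ runs over the coefficients of the patches carrying $v_{y,\ell}$. On $[\delta_1/2,\delta_2]$, the function $h_w$ is increasing, of size $\Theta(1)$ and $O(1)$-Lipschitz, uniformly in $w$. We name its two extreme cases.

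- We call $w$ *small* if $w\le\rho/\max(1,\delta_2)$. Then $h_w(b)=b^8$.
- We call $w$ *linear* if $w\ge\rho\max(1,2/\delta_1)$. Then $h_w(b)=b$.

Diagonal rates are $O(1)$. At a calm step, a correlation that is not small has $\sigma'(w)=\Omega(1)$, and so $|U|=O(k^{-9})$.

Off-diagonal rates are at most $C/k$, since only pairs containing both $s$ and $y$ contribute positively. By Lemma A.4, their values of $\Psi$ fall by at most $O(\lambda^3/k)$, starting from at least $\lambda^{-6}$. So off-diagonal correlations stay below $2\varepsilon\lambda$.

At each step, the diagonal correlations with a given feature $v_{y,\ell}$ are all updated by the same map. This map is increasing because $\eta\ll\rho$, so their order is preserved. Call the largest one the *leader* $a_{y,\ell}$, and call all but the five largest *stragglers*. We will maintain the following invariant:
$$\text{every straggler is at most }\varepsilon\sqrt k,\qquad\text{and every leader has }\Psi\le2.\tag{B.8}$$
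Write $A_{y,\ell}=A^y_{y,\ell}$. Under (B.8), equation (B.6) sharpens to
$$g^y(z)=\sum_\ell A_{y,\ell}\,z[y,\ell]+O(1/k),\qquad A_{y,\ell}\le5a_{y,\ell}+1/k.\tag{B.9}$$
Finally, let $V_{y,\ell}=k\,\hat{\mathbb E}\big[(q^y-\phi^y)\,z[y,\ell]\big]$. This is the rate that a linear diagonal correlation would have.

**Claim B.5.** At a calm step satisfying (B.8), the following hold for every feature $v_{y,\ell}$.

- (a) If its leader is not linear, then the leader's rate is at least $c\,(V_{y,\ell})_+-O(1/k)$.
- (b) If its leader is not small, then its positive stragglers have rate at most $C/k$.

*Proof.* Number the features so that $A_{y,1}\ge A_{y,2}$. Same-class pairs contribute $O(1/k)$ to (B.7). By (B.9), the mean residual of a class $y$ point against partners from other classes is $F(B)+O(1/k)$, where
$$F(B)=\operatorname*{avg}_{j:\,y_j\ne y}\Big[\frac12-\frac{e^{G(B)}}{e^{G(B)}+e^{G_j}+k-2}\Big],\qquad G(B)=\frac{A_{y,1}B+A_{y,2}(D-B)}2.$$
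Here $G_j$ is the corresponding quantity for $x_j$. The function $F$ is nonincreasing.

Let $\pi_y$ be the frequency of class $y$, and put
$$f(\beta)=2C_Pk\pi_y(1-\pi_y)\,\mathbb E_y[F(B)\mid\beta_{1,1}=\beta].$$
The prefactor is $\Theta(1)$, and $f$ is nonincreasing by independence. By Lemma A.3(a), the diagonal rates for the two features are, up to $O(1/k)$,
$$\mathbb E\big[f(\beta)\,h_w(\beta/2)\big]\qquad\text{and}\qquad\mathbb E\big[f(\beta)\,h_w((\delta_2-\beta)/2)\big].$$

Suppose first that $a_{y,1}$ is not linear. Then $G=O(1/k)$ and $F\ge1/3$. So all these rates, and both $V_{y,\ell}$, are positive and $\Theta(1)$. Calmness forces both leaders to be small, and the claim follows.

Suppose now that $a_{y,1}$ is linear. Calmness gives $\mathbb E[f\beta]=O(1/k)$.

*First feature.* Only (b) needs proof. Let $\beta_*$ be a point where $f$ changes sign, or the appropriate endpoint of $[\delta_1,\delta_2-\delta_1]$ if there is none. Then $f(\beta)\beta(\beta^7-\beta_*^7)\le0$ for all $\beta$. Hence $\mathbb E[f\beta^8]\le\beta_*^7\,\mathbb E[f\beta]=O(1/k)$.

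*Second feature.* Put $\kappa=-\mathrm{Cov}(f,\beta)\ge0$, so that $\mathbb Ef=\kappa/\mathbb E\beta+O(1/k)$. The function $\tilde h(\beta)=h_w((\delta_2-\beta)/2)$ is decreasing and $O(1)$-Lipschitz. With $\beta'$ an independent copy of $\beta$, Chebyshev's covariance identity gives
$$\mathrm{Cov}(f,\tilde h)=\tfrac12\,\mathbb E\big[(f(\beta)-f(\beta'))(\tilde h(\beta)-\tilde h(\beta'))\big]\in[0,C\kappa].$$
So $V_{y,2}$ and every diagonal rate of the second feature equal $\Theta(\kappa)+O(1/k)$. This proves (a). If the leader is not small, calmness forces $\kappa=O(1/k)$, which proves (b). $\blacksquare$

**Claim B.6.** With probability $1-O(1/k)$, (B.8) holds up to time $\lambda^3T$.

*Proof.* Apply Lemma A.2 to each of the $2k$ features, with $j=5$ and $\zeta=k^{-1/2}$. With probability $1-O(1/k)$, each leader $a$ and each of its positive stragglers $w$ start with
$$\Psi(a)\le1,\qquad\Psi(w)-\Psi(a)\ge k^{-1/2}\lambda^{-6}.$$
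Assume (B.8) at all earlier steps, and apply Lemma A.4. Steps that are not calm change each $\Psi$ by $O(k^{-30})$ in total.

At a calm step, $\Psi(a)$ rises by at most $O(\eta/(kT))$. This follows from Claim B.5(a), or from calmness if $a$ is linear.

The difference $\Psi(w)-\Psi(a)$ also falls by at most $O(\eta/(kT))$ at a calm step. If $a$ is small, this is because the two rates are equal. Otherwise it follows from Claim B.5(b) and calmness.

Summing over steps gives $\Psi(a)\le1+O(\lambda^3/k)$ and $\Psi(w)\ge\frac12k^{-1/2}\lambda^{-6}$. These imply (B.8). $\blacksquare$

**Claim B.7.** At a calm step, let $n$ be the number of leaders that are not linear. If $n=0$, then $L=O(k^{-2})$. If $n\ge1$, then the rates of these $n$ leaders sum to $\Omega(n/\lambda)$.

*Proof.* For $H\ge10\lambda/D$, define comparison logits
$$g_*^y(z)=g^y(z)+\sum_\ell(H-A_{y,\ell})\,z[y,\ell]=HDq^y+O(1/k).$$
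On cross-class pairs, (3.1) shows that their loss is $O(k^{-2})+O(ke^{-HD/2})=O(k^{-2})$. On same-class pairs it is $O(ke^{-HD})$. Thus (3.3) gives
$$L\le O(k^{-2})+\frac1k\sum_{y,\ell}(H-A_{y,\ell})\,V_{y,\ell}.\tag{B.10}$$

We have $L_{ys}\le8k^2\lambda$, and the off-diagonal $A^s_{y,\ell}$ are $o(1)$. So by Claim B.3, all the $A_{y,\ell}$ lie within $k^3$ of each other.

If $n=0$, take $H=\max(10\lambda/D,\max_{y,\ell}A_{y,\ell})$. If $n\ge1$, then some $A_{y,\ell}$ is $O(1/k)$, and we take $H=10\lambda/D$. In both cases $|H-A_{y,\ell}|=O(k^3)$. Features with linear leaders have $|V_{y,\ell}|=O(k^{-9})$, so together they contribute $O(k^{-6})$ to (B.10). This settles the case $n=0$.

Now let class $y$ have a leader that is not linear. We claim that $L_{ys}\ge1$ for every $s\ne y$. Otherwise Claim B.3 would give $A_{y,1},A_{y,2}=o(\lambda)$. Then $\phi^y\le k^{-1+o(1)}$ on every midpoint, and (3.2) would give $L_{ys}=\Omega(\lambda)$, a contradiction.

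There are at least $n/2$ such classes, so $L\ge cn/k$. By (B.10) and Claim B.5(a),
$$\frac{cn}k\le O(k^{-2})+\frac{C\lambda}k\sum_{\text{leaders that are not linear}}\big(U+O(1/k)\big).$$
Rearranging proves the claim. $\blacksquare$

To finish, consider the potential
$$Z=1+\sum_{y,\ell}\Psi(a_{y,\ell}),$$
which starts at most $2k+1$. Suppose that $n\ge1$ at every calm step before time $\lambda^3T$.

Linear leaders have $\Psi\le(\varepsilon/\rho)^6$, so (B.8) gives $Z\le2+2n\le4n$ at each calm step. The other leaders satisfy $\min(1,\rho/a_{y,\ell})=\Theta(1)$. Their rates are each at least $-C/k$ and sum to $\Omega(n/\lambda)$, while linear leaders have rates $O(k^{-9})$. By Lemma A.4, each calm step therefore lowers $\log Z$ by $\Omega(\eta/(\lambda T))$.

The remaining steps raise $\log Z$ by $O(k\cdot k^{-30})$ in total. So at time $\lambda^3T$,
$$\log Z\le O(\lambda)-\Omega(\lambda^2)<0,$$
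which contradicts $Z\ge1$. Hence some calm step has $n=0$, and $L=O(k^{-2})$ from that step onwards. Claim B.4 completes the proof. $\square$

## C Proofs of Auxiliary Results

### C.1 Proof of Proposition 4

Take $C_P=1$ and $m\ge k-1$. Let every point carry its first feature at position 1 and its second at position 2. The noise is arbitrary.

Put $\Gamma=\max(\delta_2/\delta_1,\,2\delta_4/\delta_3)$. For each $s\ne y$, give class $y$ the neuron
$$H\Big(v_{y,1}+v_{s,1}-\Gamma\sum_{v\notin\{v_{y,1},\,v_{s,1}\}}v\Big),$$
where the sum runs over features. Set any remaining neurons to zero. By the choice of $\Gamma$, every neuron is inactive at every position other than 1.

On a midpoint of classes $y\ne s$, only the two neurons indexed by $\{y,s\}$ are active. So $g^y=g^s\ge\sigma(H\delta_1)$, and all other logits vanish.

On a midpoint within class $y$, we have $g^y=(k-1)\sigma(Hb)$ for some $b\ge\delta_1$, and $g^s=\sigma(Hb)$ for $s\ne y$.

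Hence $L\to0$ as $H\to\infty$. But deleting the first feature from any point makes all logits zero, so no feature $v_{y,2}$ is learned. $\square$
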